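# A SQUARE-ROOT THRESHOLD FOR STEP-BASED RADIUS UPDATES OF NONMONOTONE NEWTON TRUST REGION ALGORITHMS IN CURVED VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone trust region algorithm of Liu and Ma (J. Comput. Math. 32 (2014), pp. 476–490) resets the radius to $c_2\|d_k\|$ after an accepted step $d_k$. We study the updates $c_2\|d_k\|^p$, with exact Hessians and exact subproblem solutions, in curved valleys of stiffness $\kappa$. For $1/2<p\le1$, a run that comes near a sloping part of the valley floor with a small radius needs $\Omega(\kappa^{p/(2+p)})$ further iterations. This holds for every acceptance rule, even one that accepts all steps. On Rosenbrock's function the exponent is attained by suitably chosen steps that obey a growth restriction with the same $p$. For $p<1/2$ and an averaging weight near one, the iteration count on that function is bounded independently of $\kappa$ from an open set of starting points. For $p=1$, moderate $c_2$ and a one-dimensional floor, we determine the asymptotic count within a factor $c_2^{1/3}$ and show that the nonmonotone term has no effect after $O(\ln\kappa)$ iterations of the crossing.

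*Mathematics subject classification:* 90C30, 65K05, 90C60.

*Key words:* Nonmonotone trust region method; Radius update; Curved valley; Lower complexity bound.

## 1. Introduction

This paper concerns trust region methods for the smooth unconstrained problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

Given $g_k=\nabla f(x_k)$ and a symmetric matrix $B_k$, such a method takes its trial step $d_k$ from the subproblem

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{1.2}$$

With $Pred_k=-\phi_k(d_k)$ and $\mu\in(0,1)$, the monotone test accepts the step if

$$f(x_k)-f(x_k+d_k)\ge\mu\,Pred_k.\tag{1.3}$$

Nonmonotone methods replace $f(x_k)$ in (1.3) by a larger reference value $D_k$. Grippo, Lampariello and Lucidi [2] used the maximum of recent function values in a line search, and Deng, Xiao and Zhou [3] carried this over to trust regions. Zhang and Hager [4] used a weighted average, which Gu and Mo [5] simplified to

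$$D_0=f(x_0),\qquad D_k=\eta D_{k-1}+(1-\eta)f(x_k),\qquad 0\le\eta<1.\tag{1.4}$$

Liu and Ma [1] combined (1.4) with the radius update

$$\Delta_{k+1}=\begin{cases}c_1\|d_k\|&\text{if } d_k\text{ is rejected},\\ c_2\|d_k\|&\text{if } d_k\text{ is accepted},\end{cases}\qquad 0<c_1<1<c_2.\tag{1.5}$$

Their convergence theorems give no iteration count. In their experiments, which use BFGS matrices, the choice of $\eta$ made little difference.

The usual motivation for nonmonotonicity, also given in [1], is the narrow curved valley. A straight step of length $\ell$ along the floor ends at a distance of order $\ell^2$ from it, so $f$ may increase. As in the watchdog technique [6], one hopes to accept this step and let the next one repair it. Numerical evidence for the benefit is given in [7].

Existing slowness results for valleys concern descent methods. Jarre [8] proved that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Brooks [9] observed numerically that a Levenberg–Marquardt method needs about $\kappa^{0.33}$ iterations in a valley of stiffness $\kappa$. The worst-case bounds of Cartis, Gould and Toint [10], and those of Jiang, Marumo, Jiang and Takeda [11] for classes of radius rules, use specially constructed functions. In worst-case theory step-based radii fare well. Rieussec and Bastin [12] obtain the usual $O(\epsilon^{-2})$ bound for step-driven rules, and Hamad and Hinder [13] use such a rule in a method of optimal order.

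However, the repair step has length of order $\ell^2$, so (1.5) then reduces the radius to that order. In this paper we show that no acceptance rule can make up for this loss. To find how much the update must change, we replace $c_2\|d_k\|$ by $c_2\|d_k\|^p$. All results assume exact Hessians and exact solutions of (1.2).

1. For $1/2<p\le1$, a run that starts near a curved floor with a small radius stays in a small ball for $\Omega(\kappa^{p/(2+p)})$ iterations, whatever the acceptance rule. The required smallness does not depend on $\kappa$ (Theorem 3.1).
2. On Rosenbrock's function this exponent is optimal among step sequences with the corresponding growth restriction (Theorem 5.1). For $p<1/2$, the rule (1.4) with $\eta$ near one needs only $O(1)$ iterations from an open set of starts (Theorem 5.2). The optimal exponent therefore jumps from $1/5$ to $0$ at $p=1/2$.
3. For $p=1$, moderate $c_2$ and a start close to a one-dimensional floor, we determine the crossing time within a factor $c_2^{1/3}$. All but $O(\ln\kappa)$ of the steps satisfy the monotone test (Theorem 4.1). This applies to Rosenbrock's function with the starting point and parameters of [1] (Theorem 5.3).

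We know of no earlier lower bound for curved valleys that comes from the radius update alone.

Section 2 describes the algorithm and the objective functions. Sections 3 and 4 establish the lower bound and the asymptotic count. Section 5 treats Rosenbrock's function, and Section 6 concludes.

## 2. The Trust Region Algorithm and the Valley Problem

**Algorithm 2.1.** (*Step-based radius with arbitrary reference values*)

**Step 0** Fix $\mu\in(0,1)$, $0<c_1<1<c_2$, $p\in(0,1]$, $\Delta_0>0$ and $x_0$. Put $k:=0$.

**Step 1** Stop if $g_k=0$.

**Step 2** Let $d_k$ be a global solution of (1.2) with $B_k=\nabla^2f(x_k)$.

**Step 3** Choose any $D_k\in[f(x_k),+\infty]$ and put $\rho_k=(D_k-f(x_k+d_k))/Pred_k$.

**Step 4** If $\rho_k\ge\mu$, put $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=c_2\|d_k\|^p$. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=c_1\|d_k\|$.

**Step 5** Increase $k$ by one and return to Step 1.

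Taking $p=1$ and (1.4) gives the algorithm of [1] with the Newton model. The choice (1.4) is admissible: $f(x_k)\le D_k$ implies $f(x_{k+1})\le D_k$, and hence $f(x_{k+1})\le D_{k+1}\le D_k$ (see [1, Lemma 3.1]). The choice $D_k=+\infty$ accepts every step.

We call $d\ne0$ a *regularized Newton step* at $x$ if

$$(\nabla^2f(x)+\lambda I)d=-\nabla f(x)\quad\text{for some }\lambda\ge0.\tag{2.1}$$

The step $d_k$ satisfies (2.1), with $\lambda=0$ if $\|d_k\|<\Delta_k$. Conversely, if the Hessian is positive definite, a solution of (2.1) solves (1.2) with radius $\|d\|$ [14, Section 7.2]. Rejections only reduce the radius, so consecutive accepted steps $s_j,s_{j+1}$ satisfy

$$\|s_{j+1}\|\le c_2\|s_j\|^p.\tag{2.2}$$

Our objective functions are

$$f(x)=u(x)+\kappa\|r(x)\|^2,\qquad\kappa\ge1,\tag{2.3}$$

where $u:\mathbb R^n\to\mathbb R$ and $r:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, are fixed $C^3$ maps. The set $\{r=0\}$ is the *floor*. At a point $x$, write $J=r'(x)$ and $Q(v,v')=\frac12r''(x)[v,v']$, and let $P$ be the orthogonal projector onto $\ker J$. For a step $d$, put

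$$\ell=\|d\|,\qquad q=r+Jd,\qquad\omega=\|r\|\ell+1/\kappa.$$

The model is

$$\phi(d)=\nabla u^Td+\tfrac12d^T\nabla^2u\,d+\kappa(\|q\|^2-\|r\|^2)+2\kappa r^TQ(d,d),\tag{2.4}$$

and (2.1) becomes

$$2\kappa J^Tq+\lambda d+w=0,\tag{2.5}$$

where $w$ is defined by $v^Tw=v^T\nabla u+v^T\nabla^2u\,d+4\kappa r^TQ(v,d)$ for all $v$. For $x$ in a bounded set and $\ell\le1$,

$$\|w\|\le C\kappa\omega,\qquad r(x+d)=q+Q(d,d)+O(\ell^3).\tag{2.6}$$

Throughout, $C$ is a positive constant that may change from line to line. It does not depend on $\kappa$, the iteration index or the reference values. The symbols $O$, $o$ and $\asymp$ are uniform in the same sense, and $o$ refers to $\kappa\to\infty$.

## 3. A Lower Bound for Every Acceptance Rule

The following assumption says that the valley is curved.

**Assumption 3.1.** *$\Gamma$ is a compact subset of the floor. At every point of $\Gamma$, the matrix $J$ has rank $m$, and $Q(v,v)^TQ(v',v')>0$ for all nonzero $v,v'\in\ker J$.*

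Given the rank condition, this holds for a hypersurface with definite second fundamental form. It also holds for a curve $\xi$ with nonzero curvature, because $2Q(\xi',\xi')=-J\xi''$ in an arclength parametrization.

By compactness there is $\gamma>0$ with the following property for all small $\sigma,R\in(0,1/2]$. Within distance $R$ of $\Gamma$, the singular values of $J$ are bounded away from zero. Moreover, if $x,x'$ are two such points with $\|x-x'\|\le R$, then

$$Q_x(d,d)^TQ_{x'}(P_{x'}d',d')\ge\gamma\|d\|^2\|d'\|^2\tag{3.1}$$

whenever $\|(I-P_x)d\|\le\sigma\|d\|$ and $\|(I-P_{x'})d'\|\le\sigma\|d'\|$.

We call a step *tangential* if $\|(I-P)d\|\le\sigma\ell$, and *transversal* otherwise.

**Lemma 3.1.** *Under Assumption 3.1, one can choose $\sigma$ and $R$ so that the following holds for regularized Newton steps of length at most $R$, taken at points within distance $R$ of $\Gamma$.*

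(i) *If $d$ is tangential, then $\|q\|\le C\omega$ and $\|r(x+d)\|\le C(\ell^2+1/\kappa)$.*

(ii) *If $d$ is tangential at $x$ and $d'$ is tangential at $x+d$, then $\|d\|^2\|d'\|\le C/\kappa$.*

(iii) *If $d$ is transversal, then $\|r(x+d)\|\le\|r(x)\|-\ell/C+C/\kappa$.*

*Proof.* Here $C_0$ denotes constants that are also independent of $\sigma$ and $R$.

(i) Applying $P$ to (2.5) gives $\lambda Pd=-Pw$. Since $\|Pd\|\ge\ell/2$, we have $\lambda\ell\le2\|w\|$. Hence $2\kappa\|J^Tq\|\le3\|w\|$, and so $\|q\|\le C_0\omega$. Therefore

$$\|r\|\le\|q\|+\|Jd\|\le C_0(R\|r\|+1/\kappa+\sigma\ell).$$

For small $R$ this gives $\|r\|\le C_0(\sigma\ell+1/\kappa)$, and then $\omega\le C_0(\sigma\ell^2+1/\kappa)$. By (2.6),

$$\|r(x+d)-Q(d,d)\|\le C_0\big((\sigma+R)\ell^2+1/\kappa\big).\tag{3.2}$$

(ii) Let $x'=x+d$ and $\ell'=\|d'\|$. Take the inner product of (2.5) at $x'$ with $P_{x'}d'$. The first term vanishes and the second is nonnegative, so

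$$4\kappa\,r(x')^TQ_{x'}(P_{x'}d',d')\le C_0\ell'.$$

By (3.1) and (3.2), the left side is at least

$$4\kappa\big((\gamma-C_0(\sigma+R))\ell^2-C_0/\kappa\big)\ell'^2.$$

Fix $\sigma$, and take $R$, so small that $C_0(\sigma+R)\le\gamma/2$. Then $\kappa\ell^2\ell'\le C$.

(iii) Multiplying (2.5) by $J$ gives $(2\kappa JJ^T+\lambda I)q=\lambda r-Jw$. Thus

$$q=r-Sr+O(\omega),\qquad S=2\kappa JJ^T(2\kappa JJ^T+\lambda I)^{-1}.$$

The symmetric matrix $S$ has eigenvalues in $(0,1]$, and its condition number is at most that of $JJ^T$. Consequently

$$\|r-Sr\|^2\le\|r\|^2-r^TSr\le\|r\|^2-\|r\|\,\|Sr\|/C_0,$$

which implies $\|r-Sr\|\le\|r\|-\|Sr\|/(2C_0)$. Also $Sr=-Jd+O(\omega)$, and $\|Jd\|\ge\sigma\ell/C_0$ by transversality. It follows that

$$\|r(x+d)\|\le\|r\|-\sigma\ell/C_0+C_0(\omega+\ell^2).$$

Finally $\omega+\ell^2\le C_0R\ell+1/\kappa$, because $\|r\|\le C_0R$. A further reduction of $R$ gives (iii). □

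The lower bound uses only (2.1) and (2.2). Function values play no part in it.

**Theorem 3.1.** *Let Assumption 3.1 hold for $\Gamma=\{\bar x\}$, and let $1/2<p\le1$, $c_2>0$ and $\beta=p/(2+p)$. For every sufficiently small $\varrho>0$ there are $\delta,c>0$, independent of $\kappa$, with the following property. If $x_{j+1}=x_j+s_j$, where the $s_j$ are regularized Newton steps satisfying (2.2), and if $\|x_0-\bar x\|\le\delta$ and $\|s_0\|\le\delta$, then*

$$\|x_j-\bar x\|\le\varrho\qquad\text{for all }j\le c\,\kappa^{\beta}.\tag{3.3}$$

*In particular, (3.3) holds for every run of Algorithm 2.1 with $\|x_0-\bar x\|\le\delta$ and $\Delta_0\le\delta$. If $P\nabla u\ne0$ at $\bar x$, the gradient norms at these iterates exceed a positive constant independent of $\kappa$.*

*Proof.* Let $\delta\le\varrho$, and suppose that $x_0,\dots,x_{N-1}$ lie within $\varrho$ of $\bar x$. Then $s_0,\dots,s_{N-1}$ have length at most $\bar\ell=2\varrho+c_2(2\varrho)^p$, so Lemma 3.1 applies to them when $\varrho$ is small.

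Let $L_1,\dots,L_t$ be the lengths of the tangential steps among them, in order. Let $n_i$ and $G_i$ be the number and the total length of the transversal steps immediately following the $i$th tangential step. The index $i=0$ refers to the initial transversal steps. Summing Lemma 3.1(iii) over each block and using part (i), we obtain

$$G_0\le C(\delta+n_0/\kappa),\qquad G_i\le C\big(L_i^2+(n_i+1)/\kappa\big)\quad(i\ge1).\tag{3.4}$$

If $t\ge1$, then $L_1\le\delta+c_2G_0^p$. For $1\le i<t$ there are two cases.

(a) If $n_i=0$, then (2.2) and Lemma 3.1(ii) give

$$L_{i+1}^{2+p}\le c_2^2(L_i^2L_{i+1})^p\le C\kappa^{-p}.$$

(b) If $n_i\ge1$, then (2.2) and (3.4) give

$$L_{i+1}\le c_2G_i^p\le c_2C\big(L_i^{2p}+(n_i+1)\kappa^{-p}\big).$$

Since $2p>1$, the constant in (b) satisfies $c_2C\bar\ell^{\,2p-1}\le1/2$ for small $\varrho$. In both cases, therefore,

$$L_{i+1}\le\tfrac12L_i+C(n_i+1)\kappa^{-\beta}.$$

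Summing over $i$ and using (3.4) again yields

$$\|x_N-\bar x\|\le\delta+\sum_{j<N}\|s_j\|\le C(\delta^p+N\kappa^{-\beta}).$$

Choose $\delta$ and $c$ with $C(\delta^p+c)\le\varrho$. Induction on $N$ proves (3.3). For Algorithm 2.1, apply this to the accepted steps. The last assertion follows from $P\nabla f=P\nabla u$ and continuity. □

## 4. The Asymptotic Iteration Count

In this section $p=1$ and the floor is a curve.

**Assumption 4.1.** *Assumption 3.1 holds with $m=n-1$, and $\Gamma$ is a simple arc. Its arclength parametrization $\xi$ is defined on an interval containing $[0,\Lambda]$, $\Lambda>0$, in its interior, and $\nabla u(\xi)^T\xi'<0$.*

Let $\mathcal U$ be the $R$-neighbourhood of $\xi([0,\Lambda])$, with $R$ small. For $x\in\mathcal U$, let $\pi(x)$ be the parameter of the nearest point of $\Gamma$. Let $\tau(x)$ be the continuous unit vector field that spans $\ker J$ and extends $\xi'$. By the implicit function theorem, $\pi$ is $C^1$ on $\mathcal U$, $\nabla\pi=\tau$ on $\Gamma\cap\mathcal U$, and $\operatorname{dist}(x,\Gamma)\le C\|r(x)\|$. Define

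$$\psi=-\nabla u^T\tau,\qquad b=Q(\tau,\tau),\qquad \ell_*=\Big(\frac{\psi}{4\kappa\|b\|^2}\Big)^{1/3},\qquad A=\int_0^\Lambda\Big(\frac{4\|b(\xi(t))\|^2}{\psi(\xi(t))}\Big)^{1/3}dt.$$

Both $\psi$ and $\|b\|$ are bounded away from zero on $\mathcal U$.

**Lemma 4.1.** *Under Assumption 4.1 there is $\nu\in(0,1]$ such that the following holds for small $R$ and large $\kappa$. Let $x_k\in\mathcal U$, $\Delta_k\le R$, $\ell=\|d_k\|$ and*

$$\Delta_k\ge\nu\kappa^{-1/2},\qquad\|r(x_k)\|\le\Delta_k^{3/2}.\tag{4.1}$$

(i) *We have $\ell\ge\nu\kappa^{-1/2}$, $\|q\|\le C\omega$ and $\|r(x_k+d_k)\|\le C\ell^2$.*

(ii) *If $\ell<\Delta_k$, then $\ell(1+\kappa\|r(x_k)\|)\ge1/C$.*

(iii) *If $d_k$ is rejected, then $\|r(x_k)\|\le C\ell^2$ and $\ell\ge\kappa^{-1/3}/C$.*

(iv) *Condition (4.1) holds at iteration $k+1$.*

*Proof.* If $\ell<\Delta_k$, then $\lambda=0$, and (2.5) gives $\|q\|\le C\omega$. From $r=q-Jd$ we get $\|r\|\le C(\ell+1/\kappa)$. Also $\tau^Tw=0$, so

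$$\psi\le C\ell(1+\kappa\|r\|)\le C\ell(1+\kappa\ell).$$

This proves (ii) and gives $\ell\ge\nu\kappa^{-1/2}$ for a constant $\nu\in(0,1]$, which we now fix.

If $\ell=\Delta_k$, the step is tangential. Otherwise Lemma 3.1(iii) and (4.1) would give $\ell\le C(\ell^{3/2}+\ell^2)$, which is false for small $R$. So in both cases $\|q\|\le C\omega$ and $\omega\le C\ell^2$, and (i) follows from (2.6).

For (iii), put $E=f(x_k+d_k)-f(x_k)+Pred_k$. By (2.4), (2.6) and (i),

$$E\le C\kappa\ell^2(\|r\|+\ell^2).$$

A rejected step violates (1.3), so $E>(1-\mu)Pred_k$. The step $-J^T(JJ^T)^{-1}r$ is feasible by (4.1), and comparison with it gives

$$Pred_k\ge\kappa\|r\|^2(1-C\|r\|)-C\|r\|.$$

Suppose $\|r\|\ge K\ell^2$ for a large constant $K$. Then $\kappa\|r\|\ge K\nu^2$, so $Pred_k\ge\kappa\|r\|^2/2$, whereas $E\le C\kappa\|r\|^2/K$. This contradicts rejection. Hence $\|r\|\le K\ell^2$ and $E\le C\kappa\ell^4$. Comparison with the feasible step $\ell\tau$ now gives $Pred_k\ge\psi\ell-C\kappa\ell^4$. Thus $\psi\ell\le C\kappa\ell^4$, which proves (iii).

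Finally, (i) and (iii) give $\Delta_{k+1}\ge\nu\kappa^{-1/2}$ and $\|r(x_{k+1})\|\le C\Delta_{k+1}^2\le\Delta_{k+1}^{3/2}$. □

We now consider runs with

$$\|x_0-\xi(0)\|\le\delta,\qquad\kappa^{-1/2}\le\Delta_0\le\delta,\qquad\|r(x_0)\|\le\Delta_0^{3/2}.\tag{4.2}$$

**Lemma 4.2.** *Let Assumption 4.1 and (4.2) hold, with $\delta$ small and then $\kappa$ large. There is $k_0\le C\ln\kappa$ such that $\|x_k-x_0\|\le C\delta$ for $k\le k_0$. For $k\ge k_0$, as long as the iterates stay in $\mathcal U$, both $d_k$ and the last accepted step before it have length $\asymp\kappa^{-1/3}$ and start at points where $\|r\|\le C\kappa^{-2/3}$. The constants do not depend on $\delta$.*

*Proof.* We argue inductively while the iterates stay in $\mathcal U$. Let $s_0,s_1,\dots$ be the accepted steps. If $s_j$ is transversal and $j\ge1$, then Lemmas 3.1(iii) and 4.1(i) give $\|s_j\|\le C\|s_{j-1}\|^2$. If $s_j$ and $s_{j+1}$ are both tangential, then Lemma 3.1(ii) and (2.2) give $\|s_{j+1}\|\le C\kappa^{-1/3}$. Together with (2.2), these cases yield

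$$\|s_{j+1}\|\le C(\|s_{j-1}\|^2+\kappa^{-1/3}),\qquad j\ge1.$$

Since $\|s_0\|,\|s_1\|\le c_2\delta$, all radii stay below $c_2^2\delta\le R$. So Lemma 4.1 continues to apply, and

$$\|s_j\|\le C(2^{-j/2}\delta+\kappa^{-1/3}).\tag{4.3}$$

If $j$ of the first $k$ steps are accepted, then $\nu\kappa^{-1/2}\le\Delta_k\le c_2^jc_1^{k-j}$. Hence

$$k\le C(j+\ln\kappa).\tag{4.4}$$

By (4.3), (4.4) and Lemma 4.1(i), after $O(\ln\kappa)$ iterations we always have $\Delta_k\le C\kappa^{-1/3}$ and $\|r(x_k)\|\le C\kappa^{-2/3}$. From then on, Lemma 4.1(ii) and (iii) show that interior steps and rejected steps have length at least $\kappa^{-1/3}/C$. Every other step multiplies the radius by $c_2$, so

$$\Delta_{k+1}\ge\min\{c_2\Delta_k,\ \kappa^{-1/3}/C\}.$$

After $O(\ln\kappa)$ more iterations, all trial steps have length $\asymp\kappa^{-1/3}$. Let $k_0$ be the index following the next acceptance. Then $k_0=O(\ln\kappa)$ by (4.4). By (4.3), the distance travelled up to $k_0$ is at most $C(\delta+\kappa^{-1/3}\ln\kappa)\le C\delta$, so these iterates do stay in $\mathcal U$. □

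Define

$$c_*(\mu)=\Big(2-\mu+\sqrt{(2-\mu)^2+1-\mu}\Big)^{1/2}.$$

For $\mu=0.25$, the value used in [1], we have $c_*=1.924\ldots$

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $p=1$, $c_2\le2$ and $c_2<c_*(\mu)$. For every $\zeta>0$ there is $\delta>0$ such that, for all large $\kappa$, every run of Algorithm 2.1 satisfying (4.2) stays in $\mathcal U$ up to a first index $N$ with $\pi(x_N)\ge\Lambda$, and*

$$(1-\zeta)A\,\kappa^{1/3}\le N\le(1+\zeta)\,c_2^{1/3}A\,\kappa^{1/3}.\tag{4.5}$$

*Moreover $\|r(x_N)\|=O(\kappa^{-2/3})$, and there is $k_0=O(\ln\kappa)$ such that every step with $k_0\le k<N$ satisfies the monotone test (1.3).*

*Proof.* We first find the step length. Let $k\ge k_0$, with $k_0$ from Lemma 4.2. Let $\ell=\|d_k\|$, and let $L$ be the length of the last accepted step. For each of these two steps, Lemmas 4.1 and 4.2 give $q=O(1/\kappa)$ and $Jd=O(\kappa^{-2/3})$. Hence $d_k=t\tau+O(\kappa^{-2/3})$ with $t=\tau^Td_k$. By (2.6), with $b=b(x_k)$,

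$$r(x_k)=L^2b+O(1/\kappa),\qquad r(x_k+d_k)=\ell^2b+O(1/\kappa).\tag{4.6}$$

The inner product of (2.5) with $\tau$ gives

$$(\lambda+4\kappa\|b\|^2L^2)\,t=\psi+O(\kappa^{-1/3}).\tag{4.7}$$

Thus $t>0$, and $\pi(x_k+d_k)-\pi(x_k)=\ell(1+o(1))$. Put $z=L/\ell_*(x_k)$ and $y=\ell/\ell_*(x_k)$, both of which are $\asymp1$. By (2.2) and (4.7),

$$y\le c_2z,\qquad y\le z^{-2}+o(1),\qquad y=z^{-2}+o(1)\ \text{ if }\ell<\Delta_k.\tag{4.8}$$

Next we check (1.3). In units of $\kappa\|b\|^2\ell_*^4=\psi\ell_*/4$, equations (2.4) and (4.6) give

$$Pred_k=z^4+4y-2z^2y^2+o(1),\qquad f(x_k)-f(x_k+d_k)=z^4+4y-y^4+o(1).$$

Since $y\ge z^2y^2-o(1)$, in the same units

$$f(x_k)-f(x_k+d_k)-\mu\,Pred_k\ge z^4\Big[1-\mu+(4-2\mu)\frac{y^2}{z^2}-\frac{y^4}{z^4}\Big]-o(1).$$

The bracket is bounded away from zero for $0\le y/z\le c_2<c_*(\mu)$, and it is positive there. So (1.3) holds and the step is accepted. The iterates advance along $\Gamma$ at distance $O(\kappa^{-2/3})$ from it. They therefore stay in $\mathcal U$ up to a finite index $N$.

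It remains to count the steps. Put $\alpha=\ln c_2$ and $v_k=\ln(\|d_k\|/\ell_*(x_k))$. There are no more rejections, so (4.8) gives

$$v_{k+1}=F(v_k)+o(1),\qquad F(v)=\min\{v+\alpha,\,-2v\}.\tag{4.9}$$

The maximum of $F$ is $2\alpha/3$. For $v\le2\alpha/3$ we have $F(v)\ge\min\{v+\alpha,-4\alpha/3\}$. Hence, from some index $k_1=k_0+O(1)$ on, $v_k$ is within $o(1)$ of $[-4\alpha/3,2\alpha/3]$.

Let $V_1(v)=v/3-v^2/5$ and $V_2(v)=\max\{0,-v-\alpha/3\}$. We claim that on this interval

$$c_2^{-1/3}\big(1+V_2(F(v))-V_2(v)\big)\le e^v\le1+V_1(v)-V_1(F(v)).\tag{4.10}$$

Since $\alpha\le\ln2$, we have $v\le1/2$, and so

$$e^v-1\le v+\tfrac35v^2=V_1(v)-V_1(-2v).$$

Also $V_1(F(v))\le V_1(-2v)$, because $F(v)\le-2v$ and $F(v)-2v\le7\alpha/3\le5/3$. This proves the upper bound in (4.10).

For the lower bound, use $e^v\ge c_2^{-1/3}(1+v+\alpha/3)$. If $v\le-\alpha/3$, then $V_2(F(v))-V_2(v)=v+\alpha/3$. If $v\ge-\alpha/3$, this difference equals $\max\{0,2v-\alpha/3\}$, which is at most $v+\alpha/3$. This proves the claim.

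By (4.9), summing (4.10) along the run telescopes, and

$$(c_2^{-1/3}-o(1))(N-k_1)-C\le\sum_{k=k_1}^{N-1}e^{v_k}\le(1+o(1))(N-k_1)+C.$$

On the other hand, the middle term is a Riemann sum:

$$\sum_{k=k_1}^{N-1}e^{v_k}=(1+o(1))\sum_{k=k_1}^{N-1}\frac{\pi(x_{k+1})-\pi(x_k)}{\ell_*(x_k)}=\big(A+O(\delta)+o(1)\big)\kappa^{1/3}.$$

Since $k_1=O(\ln\kappa)$, we obtain (4.5). □

## 5. Sharpness on the Rosenbrock Function

Write $x=(X,Y)$ and consider

$$f(x)=(1-X)^2+\kappa(X^2-Y)^2.\tag{5.1}$$

For $\kappa=100$ this is the two-variable block of Example 5.1 in [1]. Put $a=1-X$, $r=X^2-Y$ and $W=\sqrt{1+4X^2}$. Assumption 3.1 holds on every compact part of the floor.

For a step $d=(h,d_Y)$ we have $q=r+2Xh-d_Y$ and

$$f(x)+\phi(d)=(a-h)^2+\kappa q^2+2\kappa rh^2,\qquad r(x+d)=q+h^2.\tag{5.2}$$

The Hessian is positive definite when $r\ge0$. In that case, with $\theta=2\kappa/(2\kappa+\lambda)$, the solution of (2.1) is

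$$h=\frac{2a-2\lambda\theta Xr}{2+4\kappa r+\lambda(1+4\theta X^2)},\qquad d_Y=\theta(r+2Xh),\qquad q=(1-\theta)(r+2Xh).\tag{5.3}$$

In particular, the Newton step has $h=a/(1+2\kappa r)$ and $r(x+d)=h^2$. In this section the constants may depend on the tolerance $\epsilon$.

We first show that the exponent in Theorem 3.1 cannot be raised.

**Theorem 5.1.** *Let $1/2<p\le1$, $\beta=p/(2+p)$ and $\epsilon\in(0,1)$. Let $x_0$ be a floor point of (5.1) with $-1.2\le X<1$. There is a constant $c_2$ such that, for all large $\kappa$, some sequence of $O(\kappa^\beta)$ exact trust region steps, each of length $o(1)$, satisfies (2.2) and leads from $x_0$ to a point with $f\le\epsilon$.*

*Proof.* Suppose that $X\ge-1.2$ and $a\ge\sqrt\epsilon/4$. Take $\lambda=\kappa^t$ with $0<t<1/2$, and suppose that $0\le r\le K\kappa^{t-1}$ for a constant $K$. Then $\lambda r\to0$, and for large $\kappa$ formula (5.3) gives

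$$\frac{\kappa^{-t}}{C(1+K)}\le h\le5\kappa^{-t},\qquad\|d\|\asymp h,\qquad q=O(1/\kappa),\qquad r(x+d)=h^2(1+o(1)).\tag{5.4}$$

Put $t_1=1/(2+p)$, so that $\beta=pt_1=1-2t_1\le1/3\le t_1$. Repeat the following cycle, which starts with $0\le r\le K\kappa^{t_1-1}$.

(a) Take $\lambda=\kappa^{t_1}$. By (5.4), the step has length $\asymp\kappa^{-t_1}$ and ends with $0<r\le26\kappa^{\beta-1}$.

(b) Take $\lambda=\kappa^\beta$. By (5.4) with $26$ in place of $K$, we have $h\asymp\|d\|\asymp\kappa^{-\beta}$, and the step ends with $r\asymp\kappa^{-2\beta}$.

(c) Take $\lambda=0$. Then $h\asymp\kappa^{2\beta-1}=\kappa^{-(2-p)t_1}$ and $h\le\|d\|\le C\kappa^{-\beta}$. The step ends with $0\le r\le C\kappa^{-2/3}\le C\kappa^{t_1-1}$.

The constants in (b) and (c) do not depend on $K$. Taking $K$ to be the last constant in (c), we can repeat the cycle with the same constants.

For a large enough constant $c_2$, condition (2.2) holds from (a) to (b) because $\beta=pt_1$. It holds from (b) to (c) because $p\le1$, and from (c) to (a) because $p(2-p)\le1$. Each cycle increases $X$ by an amount $\asymp\kappa^{-\beta}$. Stop after the first cycle that ends with $a\le\sqrt\epsilon/2$. At that point $f=a^2+O(\kappa^{-1/3})\le\epsilon$. □

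For the remaining results we need the limiting form of two kinds of step.

**Lemma 5.1.** *Consider an iteration of Algorithm 2.1 on (5.1), with radius $\Delta$, as $\kappa\to\infty$.*

(i) *(Corrector.) Suppose that $|X|\le1.2$, $r\le1$, and both $r$ and $\Delta-r$ exceed a positive constant. Then the Newton step is taken and accepted, $h=O(1/\kappa)$, $\|d\|=r+o(1)$ and $0\le r(x+d)=O(\kappa^{-2})$.*

(ii) *(Predictor.) Suppose that $-1.2\le X\le1$, $0\le r=O(\kappa^{-2})$, and $\Delta$ exceeds a positive constant. Then*

$$h=\min\{a,\Delta/W\}+o(1),\qquad\|d\|=Wh+o(1),\qquad r(x+d)=h^2+o(1),$$

*the predicted reduction is $O(1)$, and $f(x+d)=\kappa(h^4+o(1))$.*

*Proof.* The estimates in (i) follow from (5.3) with $\lambda=0$. The step is accepted because $f(x+d)-f(x)-\phi(d)=\kappa h^2(h^2-2r)\le0$.

In (ii), the three terms of the model value in (5.2) are nonnegative, and their sum is at most $f(x)=O(1)$. Hence the predicted reduction is $O(1)$, $q=o(1)$ and $h=O(1)$, and so $W|h|+o(1)=\|d\|\le\Delta$. Let $h'=\min\{a,\Delta/W\}$. Comparison with the feasible step $h'(1,2X)$ gives $(a-h)^2\le(a-h')^2+o(1)$. These inequalities imply $h=h'+o(1)$, and the rest follows from (5.2). □

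Let $N_\epsilon$ be the first $k$ with $f(x_k)\le\epsilon$.

**Theorem 5.2.** *Let $0<p<1/2$. Fix $\mu,c_1,c_2,\Delta_0$ and a point $x_0$ with $-1.2\le X<1$ and $0<r_0<\min\{\Delta_0,1/2\}$, where $r_0=r(x_0)$. There are $N_0$ and $\eta_0<1$ such that, for every $\eta\in[\eta_0,1)$ and $\epsilon\in(0,1)$, Algorithm 2.1 with (1.4) satisfies $N_\epsilon\le N_0$ on (5.1) for all large $\kappa$.*

*Proof.* Since $2p<1$, we can choose $h_*>0$ with

$$c_2h_*^{2p}\ge6h_*,\qquad5h_*\le c_1\sqrt{r_0/2}.$$

Choose an integer $M$ with $6c_1^M<\sqrt{r_0/2}$, and put

$$N_0=1+(M+2)\lceil1+2.2/h_*\rceil,\qquad\eta_0=2^{-1/N_0}.$$

As $f\ge0$, we have $\eta^kf(x_0)\le D_k\le f(x_0)$. For $k\le N_0$ this gives

$$\kappa r_0^2/2\le D_k\le\kappa(r_0^2+o(1)).\tag{5.5}$$

The first step is a corrector. Since $r_0\ge h_*^2$, it leads to a state with

$$0\le r=O(\kappa^{-2}),\qquad\Delta\ge5h_*.\tag{5.6}$$

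In such a state $f\le\epsilon$ if $|a|\le\sqrt\epsilon/2$, so suppose that $a>\sqrt\epsilon/2$. The trial step is then a predictor of length less than $6$. By (5.5), it is accepted if $h^2\le r_0/2$. Hence a rejection preserves (5.6), and at most $M$ rejections occur in a row.

The accepted predictor has $h^2\le r_0+o(1)<1/2$ by (5.5), and $h$ exceeds a positive constant. The new radius is at least $h^p\ge h$, so a corrector follows. Because $W\le2.6$, either $h=a+o(1)$ or $h\ge h_*$.

In the first case, $f=o(1)$ after the corrector. In the second case, $X$ has advanced by at least $h_*$ or has reached $1+o(1)$, and the radius is $c_2h^{2p}+o(1)\ge5h_*$. So (5.6) holds again. Each cycle takes at most $M+2$ iterations, and at most $\lceil1+2.2/h_*\rceil$ cycles are needed. □

Theorem 5.2 allows arbitrarily small $r_0$ and $\Delta_0$. Hence for $p<1/2$ the conclusion of Theorem 3.1 fails for every positive exponent.

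At $p=1/2$ the constant $c_2$ matters. The proof of Theorem 3.1 remains valid for sequences satisfying (2.2) with $c_2$ sufficiently small, and the proof of Theorem 5.2 remains valid for $c_2\ge6$.

Finally, the starting data of [1] lead into the slow regime, although they are not small.

**Theorem 5.3.** *Apply Algorithm 2.1 with (1.4) to (5.1), using $p=1$, $x_0=(-1.2,1)$, $\Delta_0=2$, $\mu=c_1=0.25$ and $c_2=1.25$. Fix $0<\epsilon\le10^{-6}$. For all large $\kappa$,*

$$2.9\,\kappa^{1/3}\le N_\epsilon\le3.2\,\kappa^{1/3}\quad\text{if }0.2\le\eta<1,$$

$$3.1\,\kappa^{1/3}\le N_\epsilon\le3.5\,\kappa^{1/3}\quad\text{if }\eta=0.$$

*Proof.* Let $\eta\ge0.2$. Since $r_0=0.44$, iteration $0$ is a corrector and $\Delta_1\to0.55$. Define

$$X_0=-1.2,\qquad h_0=\frac{0.55}{2.6},\qquad X_{i+1}=X_i+h_i,\qquad h_{i+1}=\frac{1.25\,h_i^2}{\sqrt{1+4X_{i+1}^2}}.$$

Then $h_0\approx0.21154$, $h_1\approx0.02525$, $h_2\approx0.00037$, and $h_{i+1}\le1.25h_i^2\le0.27h_i$. So $X_i\to\bar X\in(-0.9629,-0.9628)$.

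We claim that, for each fixed $i$ and large $\kappa$, iteration $2i+1$ is an accepted predictor with $h\to h_i$, and iteration $2i+2$ is a corrector. This follows from Lemma 5.1 by induction. The predictor is accepted because

$$h_i^4\le0.0021\cdot0.0054^i<0.1936\cdot0.2^{2i+1}\le D_{2i+1}/\kappa.$$

The corrector is feasible because $1.25h_i>h_i^2$. Consequently, for any $\delta>0$, the state at some fixed odd iteration satisfies (4.2) for large $\kappa$, with $\xi(0)=(\bar X,\bar X^2)$.

If $\eta=0$, then $D_k=O(1)$ for $k\ge1$. By Lemma 5.1(ii), any fixed number of steps after the first are rejected when $\kappa$ is large. So (4.2) is again reached, now with $\bar X=-1.2$.

On the floor, $\psi=2a/W$, $b=W^{-2}$, and the arclength element is $W\,dX$. For the arc that ends at $a=a_1>0$, we therefore have

$$A=\int_{a_1}^{1-\bar X}(2/a)^{1/3}da=\tfrac32\,2^{1/3}\big((1-\bar X)^{2/3}-a_1^{2/3}\big).$$

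Apply Theorem 4.1 with $a_1=2\sqrt\epsilon$ for the lower bounds, since $f\ge a^2$. Apply it with $a_1=\sqrt\epsilon/2$ for the upper bounds, since then $f(x_N)=\epsilon/4+o(1)$. For both choices, $A$ lies in $(2.93,2.963)$ if $\eta\ge0.2$ and in $(3.16,3.197)$ if $\eta=0$. As $1.25^{1/3}<1.078$, the result follows. □

The same starting data satisfy the hypotheses of Theorem 5.2. Table 5.1 collects the resulting bounds.

Table 5.1: Proved bounds for (5.1) with the data of Theorem 5.3 and large $\kappa$.

| Radius after an accepted step | Weight | $N_\epsilon$ |
|---|---|---|
| $1.25\Vert d_k\Vert$ | $\eta=0$ | between $3.1\kappa^{1/3}$ and $3.5\kappa^{1/3}$ |
| $1.25\Vert d_k\Vert$ | $0.2\le\eta<1$ | between $2.9\kappa^{1/3}$ and $3.2\kappa^{1/3}$ |
| $1.25\Vert d_k\Vert^p$, $0<p<1/2$ | $\eta_0(p)\le\eta<1$ | bounded independently of $\kappa$ |

## 6. Conclusions

For the Newton model near a curved valley floor, once the radius is small, the update of [1] forces order $\kappa^{1/3}$ iterations under every acceptance rule. More generally, the restriction $\|s_{j+1}\|\le c_2\|s_j\|^p$ has the sharp exponent $p/(2+p)$ for $1/2<p\le1$. On Rosenbrock's function the obstruction disappears for $p<1/2$. In this setting, improving the order requires a change in the radius update, and a better reference value alone cannot achieve it.

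The results describe the dependence on large $\kappa$ and assume exact Hessians. They do not cover the BFGS matrices used in the experiments of [1]. For $1/2<p<1$, the matching upper bound uses specially chosen radii, and we do not claim that Algorithm 2.1 itself attains it.
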